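# Normal Copula Multi-label Learning: Nearly Linear Sample Complexity for Sparse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal copula describes the dependence among $q$ labels with $q(q-1)/2$ parameters, which suggests that learning their joint distribution takes order $q^2$ examples. We show that far fewer suffice when labels are sparse. Suppose that there are $p$ continuous features with unknown margins, that an example carries at most $k$ labels on average ($1\le k\le q$), and that the latent correlation matrix of the features and any one label is well conditioned. The correlations among labels are unrestricted. With $n$ examples, the minimax total variation risk for the conditional distribution of the whole label vector is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{pq/n}+\min\big\{(qk^2/n)^{1/4},\ q/\sqrt n\big\}\Big\}.$$
Thus $\widetilde O\big(q(p+k^2/\epsilon^2)/\epsilon^2\big)$ examples give accuracy $\epsilon$, whereas logistic classifier chains need order $q^2/\epsilon^2$ already for $k=3$. If, in addition, label frequencies are at most $1/3$ and the label count obeys a conditional third moment bound, a convex program attains the rate in polynomial time up to a further factor $k^{3/2}$.

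## 1 Introduction

In multi-label learning, each instance receives a subset of $q$ labels. In text tagging and medical coding, $q$ runs into the thousands while a typical instance carries only a handful of labels. The average number of labels per instance is called the label cardinality.

Binary relevance fits each label separately. It cannot in general be optimal for losses such as subset 0/1 or Example-F1, which depend on the joint conditional distribution of the labels [1]. Classifier chains [2] and label embeddings [3] were designed to exploit label dependence. Liu [4] proposed to model labels and features by a parametric copula with nonparametric margins, with the aim of understanding dependence modeling statistically. However, the theory in [4] treats the conditional mean of one label at a time. It leaves open how many examples are needed to learn the dependence itself. This paper answers that question for the normal copula, starting from the following observation.

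**The Entropy Observation.** A label vector of cardinality $k$ has entropy $O(k\log q)$. A function of a Gaussian vector with entropy $H$ keeps almost the same distribution when its input is confined to a random subspace of dimension much larger than $H^2$. So sparse labels under a normal copula behave like a low-dimensional factor model, even when the correlation matrix is far from low rank.

**Contributions.** Firstly, we prove this observation with error $O((1+H)/\sqrt r)$ in dimension $r$. Secondly, we determine the minimax risk in $n,p,q,k$ up to logarithmic factors, under a conditioning assumption that involves one label at a time. At accuracy $\epsilon$, arbitrary label correlations cost as much as $\min\{q,k^2/\epsilon^2\}$ extra features. The estimator that attains this rate is not computationally efficient. Thirdly, under frequency and moment conditions on the labels, we give a polynomial-time estimator that loses only a factor $k^{3/2}$ and logarithms. For small $p$, $k$ and $1/\epsilon$, it learns the joint distribution from a sample in which almost no pair of labels ever occurs together.

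§2 collects notation and tools. §3 defines the model and the estimators, §4 states the results, and §5 concludes. The proofs are in the Supplementary Material.

**Related Work.** With binary margins, the normal copula gives the multivariate probit model. Fan et al. [5] estimate its latent correlations and sparse graphs. The closest total variation guarantees concern rectified Gaussians. Wu et al. [6] use $\widetilde O(q^2/\epsilon^2)$ samples for well-conditioned covariances and nonnegative biases, and Jalal et al. [7] treat conditional models. A fully observed Gaussian requires quadratically many samples [8]. Nearly linear sample sizes are known for co-occurrence matrices that are *assumed* to have low rank [9, 10]. Chen et al. [11] observed experimentally that a low-rank covariance costs little in probit models. Label sparsity has been used for marginal prediction and particular losses [12, 13]. We know of no earlier subquadratic bound for the joint distribution with unrestricted correlations.

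Several techniques are borrowed. Klartag and Regev [14] use hypercontractivity to show that random subspaces sample small sets well, and Ghazi et al. [15] develop dimension reduction in Gaussian space. Our lower bound controls information by entropy, in the spirit of [16]. Our convex program combines Plackett's identity [17], a matching loss [18], and Grothendieck's inequality as used in matrix completion [19].

## 2 Preliminaries

Throughout, $p\ge0$, $q\ge4$ and $1\le k\le q$. We write $\Phi,\phi$ for the standard normal CDF and density, $I(\cdot)$ for an indicator, $|z|$ for the number of ones in $z$, and $\|\cdot\|$ for the Euclidean or operator norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm.

Put $N=nq(p+1)$ and $L=\log N$. Both $A\lesssim B$ and $A=\widetilde O(B)$ mean $|A|\le CL^cB$, where $c$ is absolute and $C$ depends only on the constant $\kappa$ of §3. The symbol $\nu$ denotes a quantity that can be made smaller than any prescribed negative power of $N$ by enlarging constants. An event is *likely* if it fails with probability $\nu$.

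**Definition 1.** *For conditional distributions $P,Q$ of $z$ given $x$, let*
$$d(P,Q)=\tfrac12E_x\sum_z|P(z|x)-Q(z|x)|.$$

We use the Hoeffding and Bernstein inequalities, Gaussian concentration, symmetrization, and standard norm bounds for random matrices [20], as well as the following results.

**Fact 1** (Hypercontractivity [21]). *Let $g,\tilde g$ be jointly Gaussian standard normal vectors with $Eg\tilde g^\top=\tau I$, and let $P(g\in A)=a$. Then $S(\tau):=P(g\in A,\tilde g\in A)=\sum_{l\ge0}c_l\tau^l$ with $c_l\ge0$ and $c_0=a^2$. Moreover, $S(\tau)\le a^{2/(1+\tau)}$ for $0\le\tau\le1$.*

**Fact 2** (Grothendieck [20]). *For every real matrix $M$ and correlation matrix $\rho$, $|\sum M_{ij}\rho_{ij}|\le2\max_{u,v\in\{\pm1\}^q}\sum M_{ij}u_iv_j$.*

**Fact 3** (Nets [22]). *Suppose a class of sets has at most $K$ traces on any $2n$ points, and $nu\ge8$. With probability at least $1-2K2^{-nu/2}$, a sample of size $n$ meets every member of probability greater than $u$.*

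**Fact 4** (Assouad and Pinsker [23]). *Let $\theta$ be uniform on $\{\pm1\}^M$. Let $K$ be the average of $\mathrm{KL}(P_\theta\|P_{\theta'})$ over pairs differing in one coordinate. Any estimator of $\theta$ from $n$ samples has expected Hamming error at least $\frac M2(1-\sqrt{nK/2})$.*

## 3 Normal Copula Multi-label Learning

### 3.1 Copula Modeling

Let $(U,Y)\in\mathbb R^p\times\mathbb R^q$ be a centered Gaussian vector with unit variances. We observe i.i.d. copies of
$$x_a=F_a^{-1}(\Phi(U_a)),\qquad z_j=I(Y_j>t_j),$$
where the $F_a$ are unknown continuous CDFs. This is a normal copula with continuous and binary margins. It contains the normal copula model of [4], whose labels are thresholds of their smoothed versions.

Let $\Gamma=\mathrm{Cov}(U)$, $\alpha_j=Ez_j$ and $\alpha_{ij}=Ez_iz_j$. Write
$$Y_j=b_j\cdot U+\sigma_je_j,\qquad e\sim N(0,R)\text{ independent of }U.$$
The correlation matrix $R$ is arbitrary and may be singular. Fix $\kappa$ at least as large as a suitable absolute constant.

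**Assumption A.** *For each $j$, the correlation matrix of $(U,Y_j)$ has its eigenvalues in $[1/\kappa,\kappa]$.*

This implies $\sigma_j^2\ge1/\kappa$ and $\|b_j\|^2\le\kappa$. It is vacuous when $p=0$. Let $\mathcal M(k)$ be the class of models that satisfy Assumption A and $E|z|\le k$. The next assumption is needed only for the polynomial-time estimator.

**Assumption B.** *For each $j$, $\alpha_j\le1/3$ and $E(|z|^3\mid z_j=1)\le\kappa k^3$.*

### 3.2 Estimators

Both estimators use three independent batches. We take each to have size $n$, which affects only constants. Batch 1 gives empirical CDFs $\widehat F_a$, clipped to $[1/n,1-1/n]$, and normal scores $\widehat U_a=\Phi^{-1}(\widehat F_a(x_a))$.

**Estimator I.** Let $r=\min\{q,\lceil k\sqrt{n/q}\,\rceil\}$. Let $\xi$, independent of $x$, be uniform on the unit sphere of $\mathbb R^r$ if $r<q$, and standard normal in $\mathbb R^q$ otherwise. Put $\psi=(1,\widehat U,\xi)$. For $W=(w_1,\dots,w_q)$, let $Q_W$ be the conditional distribution of $(I(w_j\cdot\psi>0))_j$ given $x$.

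Attach independent copies of $\xi$ to batch 2. Keep one weight vector for each pattern that $I(w\cdot\psi>0)$ can take on this batch. The candidates are all $Q_W$ built from these vectors. On batch 3, compute
$$T(Q,A)=\frac1n\sum_{i=1}^n\Big[I\big((x^{(i)},z^{(i)})\in A\big)-Q\big(\{z:(x^{(i)},z)\in A\}\mid x^{(i)}\big)\Big].$$
Following Yatracos [24], output a candidate $\widehat P_{\rm I}$ that minimizes $\max_A|T(Q,A)|$. Here $A$ ranges over the sets $\{Q_1(z|x)>Q_2(z|x)\}$ defined by pairs of candidates.

**Estimator II.** Let $\lambda=CL^c$ with sufficiently large constants. Let $\widehat E$, $\widehat\alpha_j$ and $\widehat\alpha_{ij}$ denote averages and frequencies on batch 2, and let $\check\alpha_{ij}$ denote pair frequencies on batch 3. Labels with $n\widehat\alpha_j<\lambda^4(p+1)$ are discarded and always predicted absent. For the others, set
$$\widehat t_j=\Phi^{-1}(1-\widehat\alpha_j),\quad\widehat\Gamma=\widehat E\,\widehat U\widehat U^\top,\quad\widehat b_j=\frac{\widehat\Gamma^{-1}\widehat E(z_j\widehat U)}{\phi(\widehat t_j)},\quad\widehat\sigma_j^2=1-\widehat b_j^\top\widehat\Gamma\widehat b_j.$$
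Let $G_{ij}(\rho)$ be the probability that two standard normals with correlation $\rho$ exceed $\widehat t_i$ and $\widehat t_j$, respectively. Define
$$\delta_j=\sqrt{\frac{p+1}{n\widehat\alpha_j}},\qquad\delta_{ij}=\max(\delta_i,\delta_j),\qquad\mu_{ij}=\min(\widehat\alpha_i,\widehat\alpha_j),$$
$$\omega_{ij}=\lambda\Big(\delta_{ij}\widehat\alpha_{ij}+\sqrt{\widehat\alpha_{ij}/n}+1/n\Big),\qquad\rho_{ij}(X)=\widehat b_i^\top\widehat\Gamma\widehat b_j+\widehat\sigma_i\widehat\sigma_jX_{ij}.$$
Call a pair $i<j$ *light* if $\widehat\alpha_{ij}\le\mu_{ij}/4$, and *heavy* otherwise. Let $\widehat R$ solve, over correlation matrices $X$,
$$\min\sum_{\rm light}\int_0^{\rho_{ij}(X)}\big(G_{ij}(u)-\check\alpha_{ij}\big)\,du\quad\text{subject to}\quad|G_{ij}(\rho_{ij}(X))-\widehat\alpha_{ij}|\le\omega_{ij}\ \text{ for all }i<j.\tag{1}$$
Each $G_{ij}$ is increasing, so (1) is convex. Output the conditional distribution $\widehat P_{\rm II}$ of $(I(\widehat b_j\cdot\widehat U+\widehat\sigma_j\widehat e_j>\widehat t_j))_j$, where $\widehat e\sim N(0,\widehat R)$. If any step is undefined or infeasible, the output is arbitrary.

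## 4 Main Results

### 4.1 Low-dimensional Approximation

**Theorem 1.** *Let $z=\Psi(x,g)$ take finitely many values, where $\Psi$ is measurable and $g$ is a standard normal vector independent of $x$. Let $\xi$ be independent of $x$ and uniform on the unit sphere of $\mathbb R^r$. There is a matrix $\Pi$, not depending on $x$, such that the conditional distributions $P$ of $z$ and $P_\Pi$ of $\Psi(x,\Pi\xi)$ satisfy*
$$d(P,P_\Pi)\le\frac{C\,(1+H(z|x))}{\sqrt r},$$
*where $H(z|x)$ is the conditional Shannon entropy and $C$ is absolute.*

So $O(k^2\log^2q/\epsilon^2)$ spherical latent factors reproduce any model in $\mathcal M(k)$ to within $\epsilon$.

### 4.2 The Minimax Rate

Define
$$\epsilon_n=\min\Big\{1,\ \sqrt{pq/n}+\min\big\{(qk^2/n)^{1/4},\ q/\sqrt n\big\}\Big\}.$$

**Theorem 2.** *For every $P\in\mathcal M(k)$, $E\,d(P,\widehat P_{\rm I})\lesssim\epsilon_n$.*

**Theorem 3.** *Every estimator $\widehat P$ has $\sup_{P\in\mathcal M(k)}E\,d(P,\widehat P)\gtrsim\epsilon_n$. This holds even under Assumption B and with known feature margins.*

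One fitted model therefore serves all bounded losses.

**Corollary 1.** *Let $P\in\mathcal M(k)$. For each instance-wise loss with values in $[0,1]$, consider the Bayes rule computed from $\widehat P_{\rm I}$. The supremum of its excess risk over all such losses has expectation $\widetilde O(\epsilon_n)$.*

Sparsity alone does not give this rate. A logistic classifier chain takes $P(z_j=1\mid z_1,\dots,z_{j-1})$ to be logistic in an affine function of the earlier labels. For $p=0$ it has exactly as many parameters as the normal copula.

**Proposition 1.** *For $p=0$, the minimax risk over logistic classifier chains with $E|z|\le3$ is at least $c\min\{1,q/\sqrt n\}$, for an absolute $c>0$.*

**Remark.** The proof of Theorem 2 gives the same bound in two further settings.

- For a probit model $z_j=I(b_j\cdot x+\sigma_je_j>t_j)$ with $E|z|\le k$, take $\widehat U=x$. Then the feature distribution is arbitrary and Assumption A is unnecessary.
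- For a Student's t copula with $p=0$, $E|z|\le k$ and known degrees of freedom, apply Theorem 1 conditionally on the common scale variable, and append that variable to $\xi$.

### 4.3 Polynomial-time Estimation

Program (1) uses only pairs of labels. The following form of the classical normal comparison argument [17] shows why this suffices.

**Lemma 1.** *Let $z,z'$ be obtained by applying the same thresholds to two centered Gaussian vectors with unit variances. The total variation distance between their distributions is at most $2\sum_{i<j}|Ez_iz_j-Ez_i'z_j'|$.*

**Theorem 4.** *Estimator II, with (1) solved to inverse polynomial accuracy, runs in time polynomial in $n,p,q$. For every $P\in\mathcal M(k)$ satisfying Assumption B,*
$$E\,d(P,\widehat P_{\rm II})\lesssim k^{3/2}\epsilon_n.$$

**Remark.** Estimator II does not need to know $k$. When $k$ is polylogarithmic, Theorem 3 shows that it is minimax optimal up to logarithmic factors. The running time covers fitting the model, not computing Bayes rules for arbitrary losses.

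## 5 Conclusion

Under a normal copula and Assumption A, the joint distribution of sparse labels can be learned from a sample nearly linear in the number of labels, whatever their correlations. The rate is sharp up to logarithms. Under Assumption B it is attainable in polynomial time up to a factor $k^{3/2}$. Whether an efficient estimator can avoid that factor and that assumption remains open.

# Supplementary Material

## A Proof of Theorem 1

Let $\Pi$ have i.i.d. standard normal entries. Fix a set $A$ of Gaussian measure $a=e^{-h}>0$, and put $X=P_\xi(\Pi\xi\in A)$. For fixed unit vectors $\xi,\tilde\xi$, the vectors $\Pi\xi,\Pi\tilde\xi$ are standard normal with cross-covariance $\tau I$, where $\tau=\xi\cdot\tilde\xi$. For independent uniform $\xi,\tilde\xi$, the variable $\tau$ is symmetric. Fact 1 gives
$$EX=a,\qquad\mathrm{Var}\,X=E\,S_2(\tau),\qquad S_2(\tau):=\sum_{l=2,4,\dots}c_l\tau^l.$$
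It also gives $S(|\tau|)\le a^2e^{2h|\tau|}$.

Let $\tau_0=1/(1+h)$. If $|\tau|\le\tau_0$, then $S_2(\tau)\le(\tau/\tau_0)^2S(\tau_0)$. Otherwise $S_2(\tau)\le S(|\tau|)$. In both cases,
$$S_2(\tau)\le e^2a^2(1+h)^2\tau^2e^{2h|\tau|}.$$
Since $P(|\tau|>u)\le2e^{-ru^2/2}$, we get $\mathrm{Var}\,X\le Ca^2(1+h)^2/r$ when $h\le\sqrt r$. When $h>\sqrt r$, we use $E|X-a|\le2a$. Thus, for every $h$,
$$E|X-a|\le Ca\,(1+\log(1/a))/\sqrt r.$$
If $a=0$, then $X=0$ almost surely.

Apply this to $A=\{g:\Psi(x,g)=z\}$, sum over $z$, and average over $x$. We obtain $E_\Pi d(P,P_\Pi)\le C(1+H(z|x))/\sqrt r$, so some $\Pi$ satisfies the bound. ∎

## B Proof of Theorem 2

In the upper bounds we may assume $\epsilon_n<1$, and hence $n\ge q$.

**Lemma 2.** *On a likely event for batch 1, $E_x(\widehat U_a-U_a)^2\lesssim1/n$ for all $a$, and $\mathrm{Var}_x(b\cdot(\widehat U-U))\lesssim\|b\|^2/n$ for all $b$.*

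*Proof.* By rank invariance, we may take $x_a$ uniform on $[0,1]$. Write $\bar v=\min(v,1-v)$. Bernstein's inequality on the grid $i/n$ and monotonicity show that, likely,
$$|\widehat F_a(v)-v|\le C\big(\sqrt{\bar vL/n}+L/n\big)\quad\text{for all }a,v.$$
We have $(\Phi^{-1})'(v)\le C/\bar v$. So for $\bar v\ge C'L/n$, the squared score error is at most $CL/(n\bar v)$, whose integral is $O(L^2/n)$. On the remaining set, $\widehat U_a^2\le2\log n$, and the integral of $U_a^2$ is $O(L^2/n)$. This proves the first claim.

For the second we argue as in [25]. Let $h_{al}$ be the orthonormal Hermite coefficients of $\widehat U_a-U_a$ as a function of $U_a$. The variance equals
$$\sum_{l\ge1}\sum_{a,a'}b_ah_{al}\,b_{a'}h_{a'l}\,(\Gamma_{aa'})^l.$$
For any correlation matrix $X$, Schur's product theorem gives $\kappa I-\Gamma\circ X=(\kappa I-\Gamma)\circ X\succeq0$. Hence every entrywise power of $\Gamma$ has norm at most $\kappa$, and the variance is at most $\kappa\sum_ab_a^2E_x(\widehat U_a-U_a)^2$. ∎

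**Lemma 3.** *Let $e_0$ be standard normal and independent of $(V,V')$. Put $z=I(V+e_0>0)$ and $z'=I(V'+e_0>0)$. Then $P(z\ne z')\le C(\sqrt{Ez}\,\|V-V'\|_2+\|V-V'\|_2^2)$.*

*Proof.* The probability equals $E|\Phi(V)-\Phi(V')|$. Since $\sqrt\Phi$ is Lipschitz, the integrand is at most $C(\sqrt{\Phi(V)}\,|V-V'|+|V-V'|^2)$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *For any distribution of $(x,z)$, any fixed map $\widehat U$, and any fixed distribution of $\xi$ on $\mathbb R^r$,*
$$E\,d(P,\widehat P_{\rm I})\le3\inf_Wd(P,Q_W)+\widetilde O\big(\sqrt{q(p+r)/n}\big).$$

*Proof.* Let $D=p+r+1$. We may assume $qD\le n$. Homogeneous halfspaces in $\mathbb R^D$ have at most $(m+1)^D$ traces on $m$ points, so there are at most $(n+1)^{qD}$ candidates. Apply Fact 3 to symmetric differences of halfspaces. Likely, any two halfspaces that agree on batch 2 disagree with probability $\widetilde O(D/n)$. By coupling, every $Q_W$ is then within $\widetilde O(qD/n)$ of a candidate.

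Join each candidate with the true feature distribution. Then $ET(Q,A)=P(A)-Q(A)$. By Hoeffding's inequality and a union bound, all $T(Q,A)$ are likely within $\zeta\lesssim\sqrt{qD/n}$ of their means. For any candidate $Q$, and $A_0=\{\widehat P_{\rm I}>Q\}$,
$$d(\widehat P_{\rm I},Q)=\widehat P_{\rm I}(A_0)-Q(A_0)\le2\max_A|T(Q,A)|+2\zeta\le2d(P,Q)+4\zeta.$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Condition on a batch 1 satisfying Lemma 2. Let $m_j=E_x\,b_j\cdot(\widehat U-U)$ and
$$\tilde z_j=I(b_j\cdot\widehat U-m_j+\sigma_je_j>t_j).$$
Lemmas 2 and 3 and Assumption A give
$$\sum_jP(\tilde z_j\ne z_j)\lesssim\sum_j\big(\sqrt{\alpha_j/n}+1/n\big)\lesssim\sqrt{kq/n}.$$
In particular $E|\tilde z|\lesssim k$. A Bernoulli($u$) variable has entropy at most $u\log(e/u)\le u\log(eq)+1/q$. Hence $H(\tilde z|x)\lesssim k$.

Write $e=R^{1/2}g$. If $r=q$, the conditional distribution of $\tilde z$ is itself some $Q_W$. If $r<q$, Theorem 1 puts it within $\widetilde O(k/\sqrt r)$ of some $Q_W$, and $k/\sqrt r\le\sqrt{qr/n}$ by the choice of $r$. Since $r\ge k$, Lemma 4 bounds the risk by $\widetilde O(\sqrt{q(p+r)/n})$. This is $\widetilde O(\epsilon_n)$, because $r\le\min\{q,2k\sqrt{n/q}\}$. ∎

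## C Proof of Theorem 3

**Construction.** Put $m=\lfloor q/2\rfloor$, $\alpha=k/(4q)$ and $t=\Phi^{-1}(1-\alpha)$. Let $g\sim N(0,I_r)$. For $\theta\in\{\pm1\}^{m\times r}$ with rows $\theta_j$, set $\beta_j=\delta\theta_j/\sqrt r$. The first $m$ labels are
$$z_j=I\big(\beta_j\cdot g+\sqrt{1-\delta^2}\,e_j^\circ>t\big),$$
with independent standard normal $e_j^\circ$. Define $v_a=\mathrm{sign}(g_a)I(|g_a|>u)$, where $P(|g_a|>u)=s/r$. We use two designs, and $v$ is observable in both.

- *Feature design* ($p\ge1$). Take $x=g$, $r=s=p$, and $\epsilon=\min\{1,\sqrt{pq/n}\}$.
- *Dependence design.* Take $\epsilon=\min\{1,(qk^2/n)^{1/4},q/\sqrt n\}$, $r=\min\{\lfloor q/4\rfloor,\lceil k^2/\epsilon^2\rceil\}$, and $s=k/16$. Then $s/r\le1/2$. Add the $2r$ labels $I(g_a>u)$ and $I(-g_a>u)$. The features are standard normal and independent of everything else, so we ignore them.

All remaining labels are independent with frequency $\alpha$. In both designs set
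$$\delta=\frac\epsilon\lambda\sqrt{\frac r{ks}},$$
where $\lambda=CL^c$ is large. Then $\delta\le6/\lambda$ and $n\epsilon^2\le8qr$. It suffices to prove a lower bound $\gtrsim\epsilon$ in each design. Assumption A holds, $E|z|\le k$, and all frequencies are at most $1/4$.

Let $f(y)=\Phi((y-t)/\sqrt{1-\delta^2})$, so that $P(z_j=1|g)=f(\beta_j\cdot g)$ for $j\le m$. On $J=[-\frac1{1+t},\frac1{1+t}]$, normal tail bounds give
$$c\alpha\le f\le\min\{C\alpha,\tfrac12\},\qquad c\alpha\le f'\lesssim\alpha,\qquad|f''|\lesssim\alpha.$$
For large $\lambda$, it is likely that all $\beta_j\cdot g$ lie in $J/2$. Given such a $g$, the first $m$ labels are independent with probabilities at most $C\alpha$. In the dependence design, the added labels have a Binomial$(r,s/r)$ sum. Binomial moment bounds give $E(|z|^3z_j)\le Ck^3\alpha_j$ for every $j$, so Assumption B holds.

Choose a smooth nondecreasing $\chi:\mathbb R\to J$ that is the identity on $J/2$ and has $|\chi'|,|\chi''|\lesssim1$. Replace $f$ by $\tilde f=f\circ\chi$, and call the resulting distributions $P_\theta$. This changes each distribution, and its $n$-fold product, by $\nu$ in total variation. It is therefore enough to treat the $P_\theta$.

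**The signs cannot be recovered.** Fix $j\le m$, and let $w$ collect all observed variables other than $z_j$. The distribution of $(g,w)$ does not depend on $\theta_j$. Let $\eta(w)=E[\tilde f(\beta_j\cdot g)\mid w]$, and let $\eta_a(w)$ be the same quantity with $\theta_{ja}$ flipped. Both lie in $[c\alpha,1/2]$, so the divergence for this flip satisfies $K_{ja}\le CE(\eta-\eta_a)^2/\alpha$. Taylor's formula and Jensen's inequality give
$$\sum_aE(\eta-\eta_a)^2\lesssim\frac{\delta^2}r\,E\big\|E[g\tilde f'(\beta_j\cdot g)\mid w]\big\|^2+\frac{\alpha^2\delta^4}r.$$

The expectation on the right is $\lesssim\alpha^2s$. In the feature design this follows from $E\|g\|^2=s$. In the dependence design $w$ is discrete. For each of its values and each unit vector $y$, Jensen's inequality and $Ee^{(y\cdot g)^2/4}=\sqrt2$ give
$$E[(y\cdot g)^2\mid w]\le4\log\big(\sqrt2/P(w)\big).$$
So the expectation is at most $4(\sup|\tilde f'|)^2(1+H(w))$, and $H(w)\lesssim k=16s$.

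The average of $nK_{ja}$ is thus $\lesssim n\alpha\delta^2s/r^2=n\epsilon^2/(4qr\lambda^2)\le2/\lambda^2$. The hidden factor does not depend on $\lambda$. Fix $\lambda$ so that this average is at most $1/50$. By Fact 4, every estimator of a uniform $\theta$ has expected Hamming error at least $0.45mr$.

**Distant signs give distant distributions.** In the feature design, let $\Theta$ contain all $\theta$. In the dependence design, let $\Theta=\{\theta:\|\theta\|\le C\sqrt m\}$. Since $r\le m$ there, $\Theta$ has prior probability at least $0.99$.

Take $\theta,\theta'\in\Theta$ at Hamming distance at least $mr/10$. Put $\Delta=(\theta-\theta')/2$ and $\bar\alpha=E\tilde f(\beta_j\cdot g)$, which depends on neither $\theta$ nor $j$. Consider the statistic
$$Z=\sum_{j\le m}(z_j-\bar\alpha)\,\Delta_j\cdot v.$$
By sign symmetry, $E_\theta Z=\gamma\sum_{j,a}\Delta_{ja}\theta_{ja}$. Here, with $V=\delta\sum_{a\ge2}g_a/\sqrt r$,
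$$\gamma=\tfrac12E\Big[I(|g_1|>u)\big(\tilde f(V+\delta|g_1|/\sqrt r)-\tilde f(V-\delta|g_1|/\sqrt r)\big)\Big].$$
The integrand is nonnegative. Given $|g_1|>u$, with probability at least $1/2$ we have $|g_1|\ge1/2$ and both arguments lie in $J/2$. Hence $\gamma\ge c\alpha\delta s/r^{3/2}$, and
$$E_\theta Z-E_{\theta'}Z\ge\gamma mr/5\ge c\,\epsilon\sqrt{ks}/\lambda.\tag{2}$$

We claim that $|Z|\lesssim\sqrt{ks}$ is likely under both parameters. By Bernstein's inequality, it is likely that all $|\Delta_j\cdot v|\lesssim\sqrt s$ and that $v$ has $\widetilde O(s)$ nonzero entries. Applying it again given $g$ shows that $|Z-E(Z|g)|\lesssim\sqrt{ks}$ is likely. It remains to bound
$$E(Z|g)=\sum_j\big(\tilde f(\beta_j\cdot g)-\bar\alpha\big)\,\Delta_j\cdot v.$$

In the feature design, each first factor is likely $\widetilde O(\alpha\delta)$. The sum is then $\lesssim k\delta\sqrt s\le\sqrt{ks}$.

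In the dependence design, replace $v$ by a fixed $v^\circ\in\{0,\pm1\}^r$ with $\widetilde O(s)$ nonzero entries. The sum becomes a centered function of $g$ with Lipschitz constant at most
$$\frac\delta{\sqrt r}\,\|\theta\|\,\sup|\tilde f'|\,\|\Delta\|\,\|v^\circ\|\lesssim k\delta\sqrt{s/r}\le\sqrt k.$$
There are $\exp(\widetilde O(s))$ choices of $v^\circ$. Gaussian concentration and a union bound give $\widetilde O(\sqrt{ks})$ for all of them at once. This proves the claim.

Since $|Z|\le mr$ always, the left side of (2) is at most $\widetilde O(\sqrt{ks})\,d(P_\theta,P_{\theta'})+\nu$. Therefore $d(P_\theta,P_{\theta'})\ge\epsilon'$ for some $\epsilon'\gtrsim\epsilon$.

**Conclusion.** Given $\widehat P$, choose $\widehat\theta\in\Theta$ with $P_{\widehat\theta}$ nearest to it. If $\theta\in\Theta$ and $d(\widehat P,P_\theta)<\epsilon'/2$, the Hamming error is below $mr/10$. The expected error is at least $0.45mr$, so this event has probability at most $0.62$. Hence $d(\widehat P,P_\theta)\ge\epsilon'/2$ with probability at least $1/3$. ∎

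## D Proofs of Corollary 1 and Proposition 1

The risk of any rule differs by at most $d(P,\widehat P_{\rm I})$ under the two conditional distributions. So the excess risk is at most $2d(P,\widehat P_{\rm I})$ for every loss, which proves Corollary 1. ∎

For Proposition 1, take two blocks of $m=\lfloor q/2\rfloor$ labels. Let $\mu$ be a positive distribution on pairs $(i,j)$, with one label from each block. Give each label weight $-M$ on the earlier labels of its own block.

- Give label $i$ of the first block the intercept $\operatorname{logit}\mu(\text{first}=i\mid\text{first}\ge i)$.
- Give label $j$ of the second block intercept zero, and weight $\operatorname{logit}\mu(\text{second}=j\mid\text{first}=i,\ \text{second}\ge j)$ on label $i$ of the first block.

Replace infinite logits by $M/2$, and give any leftover label intercept $-M$. As $M\to\infty$, the chain converges to $\mu$ and its cardinality tends to 2. The closure of the class thus contains all distributions on $m^2$ points. Their minimax risk is at least $c\min\{1,m/\sqrt n\}$ [26], and the risk of an estimator is continuous in the distribution. ∎

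## E Proof of Lemma 1

By continuity, we may take both correlation matrices nonsingular. The Gaussian density $\phi_X$ satisfies $\partial\phi_X/\partial X_{ij}=\partial_i\partial_j\phi_X$ for $i<j$ [17]. Integrating over the orthant of a pattern $z$ gives
$$\Big|\frac{\partial P_X(z)}{\partial X_{ij}}\Big|=\phi_{X_{ij}}(t_i,t_j)\,P_X(z_{-ij}\mid Y_i=t_i,Y_j=t_j),$$
where $\phi_{X_{ij}}$ is the bivariate density. The sum over $z$ is $4\phi_{X_{ij}}(t_i,t_j)$. This equals four times the derivative of $E_Xz_iz_j$ with respect to $X_{ij}$. Integrate along the segment between the two matrices, on which each $X_{ij}$ is monotone, and divide by two. ∎

## F Proof of Theorem 4

We first show that the probability of a light pair is comparable to its derivative.

**Lemma 5.** *Let $0.4\le t_2\le t_1\le\sqrt{2L}$ and $\mu=1-\Phi(t_1)$. Let $G(\rho)$ be the probability that standard normals with correlation $\rho$ exceed $t_1$ and $t_2$. If $|\rho|<1$ and $G(\rho)<\mu/2$, then $G(\rho)/\pi\le G'(\rho)\lesssim G(\rho)+\nu$.*

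*Proof.* Take unit vectors $a_1,a_2\in\mathbb R^2$ with $a_1\cdot a_2=\rho$. Then $G$ is the Gaussian measure of the wedge $\{a_1\cdot g>t_1,\ a_2\cdot g>t_2\}$. Its vertex $v$ satisfies
$$v=\frac{(t_1-\rho t_2)a_1+(t_2-\rho t_1)a_2}{1-\rho^2},\qquad G'(\rho)=\frac{e^{-\|v\|^2/2}}{2\pi\sqrt{1-\rho^2}}.$$
If $t_2\le\rho t_1$, conditioning on the first normal gives $G\ge\mu/2$, which is excluded. So both coefficients of $v$ are nonnegative, and the wedge lies in $\{v\cdot g\ge\|v\|^2\}$. Hence $G\le\frac12e^{-\|v\|^2/2}\le\pi G'$.

For the upper bound, note that $\|v\|\ge t_1$ at every correlation. Therefore
$$\mu/2<G(1)-G(\rho)\le e^{-t_1^2/2}\arccos(\rho)/(2\pi).$$
As $\mu\gtrsim e^{-t_1^2/2}$, we get $1-\rho\gtrsim1$. Also, $\sqrt{2(1+\rho)}=\|a_1+a_2\|\ge0.8/\|v\|$. Thus $G'\lesssim\|v\|e^{-\|v\|^2/2}$, which is $\nu$ if $\|v\|>C\sqrt L$.

Otherwise, the opening angle $\arccos(-\rho)$ of the wedge is $\gtrsim1$. The sector of radius $1/(1+\|v\|)$ at the vertex then has measure $\gtrsim e^{-\|v\|^2/2}\gtrsim G'$. ∎

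We now condition on likely events for batches 1 and 2. Hidden factors in Steps 1 and 2 do not depend on $\lambda$. Indices range over kept labels, for which $\delta_j\le\lambda^{-2}$.

**Step 1: single labels.** Bernstein's inequality gives $|\widehat\alpha-\alpha|\lesssim\sqrt{\alpha/n}+1/n$ for every label and pair frequency. Hence $\widehat\alpha_j/\alpha_j$ and $\phi(\widehat t_j)/\phi(t_j)$ are $1+\widetilde O(\delta_j)$, and $|\widehat t_j-t_j|\lesssim\delta_j$. In particular $\widehat t_j\ge0.4$.

Lemma 2 and Bernstein's inequality, after truncation at $|U_a|\le C\sqrt L$, give $\widehat E(\widehat U_a-U_a)^2\lesssim1/n$. We have $E(z_jU)=\phi(t_j)\Gamma b_j$. So Cauchy–Schwarz and Bernstein's inequality show that each coordinate of $\widehat E(z_j\widehat U)-\phi(t_j)\Gamma b_j$ is $\widetilde O(\sqrt{\alpha_j/n})$.

The data matrices of $\widehat U$ and $U$ differ by $\widetilde O(\sqrt p)$ in Frobenius norm. With the Gaussian sample covariance bound, this gives $\|\widehat\Gamma-\Gamma\|\lesssim\sqrt{p/n}$. Using $\phi(t_j)\ge c\alpha_j$ and Assumption A, we obtain
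$$\|\widehat b_j-b_j\|+|\widehat\sigma_j-\sigma_j|\lesssim\delta_j.$$

For a fresh example, define
$$U^*=\widehat\Gamma^{1/2}\Gamma^{-1/2}U,\qquad\tilde Y_j=\widehat b_j\cdot U^*+\widehat\sigma_je_j,\qquad\tilde z_j=I(\tilde Y_j>\widehat t_j).$$
The $\tilde Y_j$ are standard normal with correlations $\tilde\rho_{ij}=\rho_{ij}(R)$. Since $\|\widehat\Gamma^{1/2}-\Gamma^{1/2}\|\lesssim\sqrt{p/n}$, the Gaussian variable $\tilde Y_j-Y_j$ has standard deviation $\widetilde O(\delta_j)$. So for some $h_j\lesssim\delta_j$, it is likely that
$$I(Y_j>t_j+h_j)\le\tilde z_j\le I(Y_j>t_j-h_j).\tag{3}$$

**Step 2: feasibility.** We claim that
$$|G_{ij}(\tilde\rho_{ij})-\alpha_{ij}|\lesssim\delta_{ij}\alpha_{ij}+\nu.\tag{4}$$
Write $Y_i=a_1\cdot g$ and $Y_j=a_2\cdot g$, with $\rho=a_1\cdot a_2$. By (3), it suffices to bound the effect of moving both thresholds by $\pm h$, where $h=\max(h_i,h_j)$.

If $1+\rho\le c/L$, all probabilities involved are $\nu$, because their events imply $Y_i+Y_j>0.8$. Otherwise, the move translates the event by $\pm h(a_1+a_2)/(1+\rho)$, a vector of length $\widetilde O(h)$. The Gaussian likelihood ratio of this translation is $1+\widetilde O(h)$ outside a set of measure $\nu$ under both distributions. This proves (4).

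Now fix $\lambda$ large enough that (4) and the Bernstein bounds give
$$|G_{ij}(\tilde\rho_{ij})-\widehat\alpha_{ij}|\le\omega_{ij}/2,\qquad|G_{ij}(\tilde\rho_{ij})-\alpha_{ij}|\le\lambda\delta_{ij}G_{ij}(\tilde\rho_{ij})+\nu.\tag{5}$$
So $R$ is feasible for (1), with slack at least $1/(2n)$.

Each $G_{ij}$ is $\frac12$-Hölder with an absolute constant, and it can be evaluated by quadrature. The feasible set therefore contains a ball of radius $N^{-O(1)}$ around a mixture of $R$ and the identity. In polynomial time, the ellipsoid method finds a feasible $\widehat R$ whose objective is within $\nu$ of optimal.

Put
$$\widehat\rho=\rho(\widehat R),\qquad u_{ij}=\widehat\rho_{ij}-\tilde\rho_{ij},\qquad\Delta_{ij}=G_{ij}(\widehat\rho_{ij})-G_{ij}(\tilde\rho_{ij}).$$
The gradient of the objective is Hölder continuous. Near-optimality along the segment from $\widehat R$ to $R$ thus implies
$$\sum_{\rm light}\big(G_{ij}(\widehat\rho_{ij})-\check\alpha_{ij}\big)u_{ij}\le\nu.\tag{6}$$

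**Step 3: bounds from the constraints.** Let $B=k^{3/2}\sqrt{(p+1)q/n}$. Assumption B gives $\sum_j\alpha_{ij}\lesssim k\alpha_i$. Consequently,
$$\sum_{i<j}\alpha_{ij}\lesssim k^2,\qquad\sum_{i<j}\delta_{ij}\alpha_{ij}\lesssim k\sum_i\delta_i\alpha_i\lesssim B,\qquad\sum_{i<j}\delta_{ij}^2\alpha_{ij}\lesssim B^2/k^2.\tag{7}$$
Feasibility gives $|\Delta_{ij}|\le2\omega_{ij}$. By (7) and Cauchy–Schwarz,
$$\sum_{i<j}|\Delta_{ij}|\lesssim B+kq/\sqrt n+q^2/n.\tag{8}$$

Also $\omega_{ij}\le3\lambda\delta_{ij}\mu_{ij}\le3\mu_{ij}/\lambda$. Heavy pairs have $\mu_{ij}\lesssim\alpha_{ij}$, so
$$\sum_{\rm heavy}|\Delta_{ij}|\lesssim B.\tag{9}$$

For light pairs, $G_{ij}<\mu_{ij}/2$ on the whole interval between $\tilde\rho_{ij}$ and $\widehat\rho_{ij}$, so Lemma 5 applies there. Using $(\log G_{ij})'\ge1/\pi$ and $1-e^{-u/\pi}\ge u/5$ on $[0,2]$, we get
$$\tfrac15G_{ij}(\tilde\rho_{ij})|u_{ij}|\le|\Delta_{ij}|\lesssim\big(G_{ij}(\tilde\rho_{ij})+|\Delta_{ij}|+\nu\big)|u_{ij}|.\tag{10}$$

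**Step 4: light pairs.** Let $S=\sum_{\rm light}\Delta_{ij}u_{ij}$, a sum of nonnegative terms. Let
$$\eta=\max_{v,v'\in\{\pm1\}^q}\sum_{\rm light}(\check\alpha_{ij}-\alpha_{ij})v_iv'_j.$$
The light set is independent of batch 3. So $\eta$ is the maximum of at most $4^q$ centered empirical means of functions bounded by $|z|^2$. Assumption B gives $E|z|^4=\sum_j\alpha_jE(|z|^3\mid z_j=1)\le\kappa k^4$. Symmetrization and the sub-Gaussian maximal inequality then give $E\eta\lesssim k^2\sqrt{q/n}$.

Both $\widehat\rho$ and $\tilde\rho$ are correlation matrices. By (6), Fact 2 and (5),
$$S\le4\eta+\lambda\sum_{\rm light}\delta_{ij}G_{ij}(\tilde\rho_{ij})|u_{ij}|+\nu.$$
Use $\lambda\delta|u|\le u^2/10+\frac52\lambda^2\delta^2$. By the left side of (10), the terms with $u^2$ sum to at most $S/2$. By (4) and (7), the others sum to $\widetilde O(B^2/k^2)$. Hence
$$S\lesssim\eta+B^2/k^2.$$

Let $D=\sum_{\rm light}|\Delta_{ij}|$. Multiply the right inequality in (10) by $|\Delta_{ij}|$, take square roots, and sum. Cauchy–Schwarz and (7) give $D^2\lesssim(k^2+D)S$. Therefore $\min\{1,D\}\lesssim k\sqrt S$, and
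$$E\min\{1,D\}\lesssim k^2(q/n)^{1/4}+B.$$
Combining this with (8) and (9) gives
$$E\min\Big\{1,\sum_{i<j}|\Delta_{ij}|\Big\}\lesssim B+\min\{k^2(q/n)^{1/4},\ kq/\sqrt n\}\lesssim k^{3/2}\epsilon_n.\tag{11}$$

**Step 5: the joint distribution.** We pass from $P$ to $\widehat P_{\rm II}$ in three moves.

Firstly, set the discarded labels to zero and replace the other $z_j$ by $\tilde z_j$. Each discarded label has $\alpha_j\lesssim(p+1)/n$. By (3), each kept label changes with probability $\lesssim\delta_j\alpha_j$. The total cost is $\lesssim(p+1)q/n+B$.

Secondly, replace $R$ by $\widehat R$. The vector $U^*$ is a function of $x$, so Lemma 1 applies conditionally on $x$. For every $x$, the change in the conditional probability of pair $(i,j)$ has the sign of $\widehat R_{ij}-R_{ij}$. Its mean absolute value is therefore exactly $|\Delta_{ij}|$. This move costs at most $2\sum_{i<j}|\Delta_{ij}|$.

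Thirdly, replace $U^*$ by $\widehat U$. By Lemma 2 and Step 1, $\|\widehat b_j\cdot(\widehat U-U^*)\|_2\lesssim\sqrt{p/n}$. Lemma 3 bounds the cost by $\widetilde O(\sqrt{kpq/n}+pq/n)$.

When $\epsilon_n<1$, we have $\sqrt{(p+1)q/n}\le\epsilon_n$. The first and third costs are thus $\lesssim k^{3/2}\epsilon_n$, and (11) bounds the second. The excluded events contribute $\nu$ to the risk. ∎
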